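# Avoiding Unknown Obstacles with Few Prepared Policies: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-adaptable policy synthesis, $k$ policies are prepared for an uncertain Markov decision process (UMDP), and one is chosen once the true MDP is known. A typical source of uncertainty is a known map with a few obstacles in unknown places. We ask how many policies are needed to reach the goal with optimal probability in every layout. For a fixed number $f\ge2$ of obstacles and $N$ layouts, the worst-case answer is $\Theta(\log N)$ on reversible deterministic maps, $\sqrt N$ up to polylogarithmic factors on general deterministic maps, and $\Theta(N)$ on stochastic maps. If obstacles are placed independently on a deterministic map, $k$ policies have expected regret $\tilde O(1/k)$ regardless of the size of the map, and this rate is tight. Neither exponent depends on $f$, and both persist under a bounded amount of randomness in the transitions. In graph terms, every $n$-vertex digraph has $\tilde O(n^{f/2})$ paths between two given vertices such that one of them survives any $f$ failures that some path survives. Earlier results give $O(n^{f-1})$.

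## 1 Introduction

Plans often have to be approved or rehearsed before it is known in which environment they will run. Lutz et al. (2026) model this as *$k$-adaptable policy synthesis*. One prepares $k$ deterministic memoryless policies for a finite set of MDPs, learns the true MDP, and runs the best of them. Their algorithm KAPS minimizes the worst-case regret for a given $k$.

Their motivating example is a rescue mission on a map with obstacles in unknown places. In their Disaster Rescue benchmark, each obstacle is drawn from its own region. The number of possible layouts is then the product of the region sizes, so it grows quickly with the map. Before fixing $k$, one would like to know whether the number of policies must grow just as quickly.

**Example 1 (Two one-way roads).** A team starts on one road, and its destination lies at the end of a parallel road. There are $m$ one-way bridges from the first road to the second. Each road is blocked at one of $m$ places, which gives $m^2$ layouts. The team must cross before the first road is blocked and arrive beyond the blockage on the second. Any bridge can be the only one that works, so exactly $m$ plans are needed.

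Here the number of plans is the square root of the number of layouts. One might expect worse from an arbitrary directed network with more obstacles, since a detour around one obstacle can run into any other. We show that, up to logarithmic factors, Example 1 is the worst case for every fixed number of obstacles. Table 1 compares this with reversible and stochastic maps.

| Map | Policies for zero regret on $N$ layouts | Expected regret of $k$ policies |
|---|---|---|
| Deterministic and reversible | $\Theta(\log N)$ | $2^{-\Theta(k)}$ |
| Deterministic | $\tilde\Theta(\sqrt N)$ | $\tilde\Theta(1/k)$ |
| Stochastic | $\Theta(N)$ | arbitrarily close to $1$ |

*Table 1: Worst cases for a fixed number $f\ge2$ of obstacles. Regret is the loss in probability of reaching the goal. The last column ranges over maps of all sizes with independently placed obstacles.*

The upper bounds rest on a reduction to pairs. Suppose that for each obstacle we have a route that avoids all the other obstacles. Then a route that avoids every obstacle, if one exists, can be chosen by looking at only two of them. Each such choice narrows down the positions of two obstacles at once, which produces the square root.

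Our contributions are: (i) an algorithm that attains the square-root and $1/k$ bounds on every deterministic map; (ii) a logarithmic bound for reversible maps of arbitrary degree; and (iii) an extension to maps with few stochastic actions. Simple instances show that the rates are tight.

## 2 Related Work

**Policy Sets for Uncertain MDPs.** Lutz et al. (2026) prove that $k$-adaptable synthesis is NP-hard and observe that a few policies remove most of the regret on their benchmarks. Engelen et al. (2026) classify the complexity of certifying and synthesizing policy portfolios for robust MDPs. These results concern computing a good set of a given size. We bound the size that is needed.

**Finite Adaptability.** Obstacles are a form of constraint uncertainty. Under such uncertainty, optimal $k$-adaptability may need every feasible solution (Hanasusanto, Kuhn, and Wiesemann 2015). Kurtz (2024) bounds $k$ in terms of the number of regions on which the feasible set is constant. In our setting every layout can have a different set of feasible routes.

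**Fault-Tolerant Paths and Flows.** It is classical that two paths handle any single failure. Enumerating all failures but one therefore gives $O(n^{f-1})$ paths for $f$ failures among $n$ vertices. This is the best general bound we can derive from earlier work. Ahi et al. (2025) extend the two-path fact to maximum flows and prove an $\Omega(n)$ lower bound for two failures. Harada et al. (2026) combine two-failure gadgets to prove lower bounds for failover routing. Our directed lower bound uses this known idea, and our contribution there is the matching upper bound.

For paths of length at most $\ell$, the inequality of Bollobás (1965) gives $\binom{\ell+f}{f}$ paths, which is of order $n^f$ for long paths. Bilò et al. (2026) prove a lower bound of that order for replacement path coverings, which must preserve distances.

**Techniques.** Joining two paths by a detour is central to the dual-failure oracle of Choudhary (2016). Lemma 1 is a version of that step that can be iterated for any number of failures. We also use the standard dyadic partition of a triangular matrix, balanced as in the codes of Gilbert and Moore (1959), and Stechkin's tail estimate. For reversible maps we use cycle-space sampling (Pritchard and Thurimella 2011; Dory and Parter 2021). Sampling alone handles bounded degrees, and our reduction removes the degree bound.

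## 3 Preliminaries

Logarithms are to base 2, and $[f]=\{1,\dots,f\}$. Asymptotic notation treats $f$ as fixed, and a tilde hides polylogarithmic factors.

**Obstacle UMDPs.** A *map* has finite sets of states $S$ and actions $A$, a transition kernel, a start state $s$, and an absorbing goal $g\ne s$. Let $O_1,\dots,O_f\subseteq S\setminus\{s,g\}$ be nonempty *regions*, which may overlap. A *layout* is a tuple $x$ in
$$\Omega=O_1\times\dots\times O_f,\qquad N=|\Omega|.$$
The MDP $M_x$ is the map with the states $x_1,\dots,x_f$ made absorbing. Its only reward is $1$ on first entering $g$. The *obstacle UMDP* is $\mathcal M=\{M_x:x\in\Omega\}$. These are the rewards and holes of the Frozen Lake benchmark, with arbitrary dynamics.

**Policies and Regret.** Policies are deterministic and memoryless. Let $p(x,\pi)$ be the probability that $\pi$ reaches $g$ in $M_x$, and let $p^\star(x)=\max_\pi p(x,\pi)$. As the discount factor $\gamma$ tends to $1$, the discounted regret of $\pi$ tends to $p^\star(x)-p(x,\pi)$. We call this limit the *regret*, and say that $\pi$ *serves* $x$ if it is zero.

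**Deterministic and Reversible Maps.** A deterministic map is a digraph $G$ on $S$. It is *reversible* if every arc between states other than $g$ has a reverse arc. A *route* is a simple path from $s$ to $g$, and $Q[u,w]$ is the part of a route $Q$ from $u$ to $w$.

Every route defines a policy, and every policy that reaches $g$ follows a route. A layout is *solvable* if some route avoids its obstacles. A policy serves a solvable layout exactly when it follows such a route. Every policy serves the unsolvable layouts.

## 4 Zero-Regret Policy Sets

> **Problem 1 (Policy-Set Size).** Given an obstacle UMDP $\mathcal M$, bound the least number $K(\mathcal M)$ of policies that together serve every layout. Given also a distribution $\nu$ on $\Omega$, bound
> $$u_k(\mathcal M,\nu)=\min_{\pi_1,\dots,\pi_k}\ \nu\{x:\text{no }\pi_i\text{ serves }x\}.$$

Thus $K$ is the least $k$ with zero minimax regret. The quantity $u_k$ bounds the least expected regret of $k$ policies, and equals it on deterministic maps.

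Our bounds for deterministic maps also have a meaning at a fixed discount factor. A served layout has discounted regret at most $1-\gamma^{|S|}\le|S|(1-\gamma)$. That regret is zero for every $\gamma$ when all routes have equal length, as in a layered finite-horizon map.

**Lower Bounds.** Three instances set the targets for the next section.

**Theorem 1 (Lower bounds).** *Let $f,m\ge2$, and let $\nu$ be uniform. There are obstacle UMDPs with $f$ regions on*

1. *a reversible map, with $N=m^2$ and $K\ge\frac12\log N$, and with $u_k\ge2^{-k-1}$ if $m=2^{k+1}$;*
2. *a deterministic map, with $N=m^2$ and $K=\sqrt N$, and with $u_k\ge\frac1{8(k+1)}$ if $m=2k$;*
3. *a stochastic map, with $K=N=m^f$, in which every policy has regret at least $1-\delta$ on all layouts but one, for any prescribed $\delta\in(0,1)$.*

*Proof sketch.* The first map is a chain of diamonds, and the second is Example 1. In the third, a policy chooses one state of each region to avoid and is likely to visit every other. See Appendix A. ∎

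## 5 Algorithm for Zero-Regret Policy Sets

We first express the task as covering the layouts by boxes. We then reduce it to pairs of obstacles and bound the resulting cover. Unless stated otherwise, the map is deterministic and $\nu=\nu_1\otimes\dots\otimes\nu_f$ is a product distribution. We delete from each region $O_i$ the states with $\nu_i$-probability zero.

### 5.1 Box-Based Formulation

KAPS searches over arbitrary groups of MDPs that share a policy. We use groups with a product structure. A *box* is a set $B=B_1\times\dots\times B_f$ with $B_i\subseteq O_i$. For $0<\varepsilon\le\frac12$, its *weight* is
$$w_\varepsilon(B)=\nu(B)^{1/2+\varepsilon}.$$
A cover of small total weight answers both parts of Problem 1.

**Proposition 1 (From boxes to policies).** *On any map, consider a list of nonempty boxes, each with a policy. Suppose every layout either is served by all policies or lies in a listed box whose policy serves it. If the total weight is at most $W\ge1$, then $u_k\le W^2k^{4\varepsilon-1}$. If $\nu$ is uniform, then also $K\le WN^{1/2+\varepsilon}$.*

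*Proof.* Let $\theta=\frac12+\varepsilon$, and sort the boxes $B^1,B^2,\dots$ by decreasing probability. For $t>k$ we have $\nu(B^t)^\theta\le W/k$. The first $k$ policies therefore leave unserved a probability of at most
$$\sum_{t>k}\nu(B^t)\le(W/k)^{(1-\theta)/\theta}\sum_t\nu(B^t)^\theta\le W^{1/\theta}k^{-(1-\theta)/\theta}.$$
Now use $1/\theta\le2$ and $(1-\theta)/\theta\ge1-4\varepsilon$. Under the uniform distribution each box has weight at least $N^{-\theta}$, so there are at most $WN^\theta$ boxes. ∎

For $I\subseteq[f]$, a box is *$I$-clear* if a single route avoids $B_i$ for all $i\in I$. Sub-boxes inherit this property. The route of an $[f]$-clear box serves all of its layouts.

### 5.2 Reduction to Pairs of Obstacles

Call $B$ *ready* for a nonempty set $I$ if it is $(I\setminus\{i\})$-clear for every $i\in I$. Fix routes $Q_i$ that witness this. Define a sub-box $C$ by $C_i=B_i\cap Q_i$ for $i\in I$, and $C_i=B_i$ otherwise. Then
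$$C_i\subseteq Q_i\quad\text{and}\quad C_i\cap Q_j=\emptyset\qquad(i,j\in I,\ j\ne i).\tag{1}$$

For $i,j\in I$, an *$(i,j)$-link* is a path from a state $u$ of $Q_i$ to a state $w$ of $Q_j$ with no interior state on $\bigcup_{l\in I}Q_l$. We allow $i=j$, and we allow a path with a single state. The *detour* of the link is the walk that follows $Q_i[s,u]$, then the link, then $Q_j[w,g]$. Every detour contains a route. Since the interior of a link avoids all $Q_l$,
$$\text{the detour meets }\textstyle\bigcup_{l\in I}C_l\text{ only within }Q_i[s,u]\cup Q_j[w,g].\tag{2}$$

A layout $x\in C$ has *type $(i,j)$* if some $(i,j)$-link starts strictly before $x_i$ on $Q_i$ and ends strictly after $x_j$ on $Q_j$. This condition involves only $x_i$ and $x_j$.

**Lemma 1 (Reduction to pairs).** *Every solvable layout in $C$ has at least one type.*

*Proof.* Let the route $P$ avoid the obstacles of $x\in C$. Call a state *early* if, for some $i\in I$, it lies on $Q_i$ strictly before $x_i$. Call it *late* if, for some $j\in I$, it lies on $Q_j$ strictly after $x_j$. Then $s$ is early and $g$ is late. Every state of $P$ that lies on some $Q_l$ is early or late, because it differs from $x_l$.

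Let $w$ be the first late state of $P$, and let $u$ be the last early state of $P[s,w]$. The interior states of $P[u,w]$ are neither early nor late, so they lie on no $Q_l$. Hence $P[u,w]$ is a link that gives $x$ a type. ∎

### 5.3 Box Refinement

**Lemma 2 (Refinement).** *If $B$ is ready for $I$, there is a list of $I$-clear sub-boxes that covers the solvable layouts of $B$ and, for every $\varepsilon\in(0,\frac12]$, has total weight at most $(4f^2/\varepsilon)\,w_\varepsilon(B)$.*

*Proof sketch.* At most $3|I|$ boxes cover the layouts outside $C$ and those of a type $(i,i)$. For $i\ne j$, the pairs $(x_i,x_j)$ of type $(i,j)$ form a staircase, and one detour handles any rectangle inside it. The staircase splits into at most $2^\ell$ rectangles of relative probability $O(4^{-\ell})$ for each $\ell\ge0$. These weights are summable because the exponent exceeds $\frac12$. See Appendix B. ∎

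> **Algorithm 1: Cover**
>
> **Input:** a digraph with start $s$ and goal $g$, and a box $B$
>
> 1. If there is no route, return the empty list.
> 2. Let $\mathcal B$ be the list containing only $B$.
> 3. For each nonempty $I\subseteq[f]$, in order of increasing size, replace every box of $\mathcal B$ by the nonempty boxes that Lemma 2 gives for it and $I$.
> 4. Return $\mathcal B$, with a route for each box that shows it is $[f]$-clear.

### 5.4 Correctness

**Proposition 2 (Correctness of Cover).** *Algorithm 1 returns $[f]$-clear sub-boxes that cover the solvable layouts of $B$. For every $\varepsilon\in(0,\frac12]$, their total weight is at most $(4f^2/\varepsilon)^{2^f}w_\varepsilon(B)$.*

*Proof.* If a route exists, then $B$ is $\emptyset$-clear. When $I$ is processed, all its nonempty proper subsets have been processed. Sub-boxes inherit clearness, so every current box is ready for $I$. There are fewer than $2^f$ rounds. Each keeps the solvable layouts covered and multiplies the total weight by at most $4f^2/\varepsilon$. ∎

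**Theorem 2 (Square-root law).** *For every obstacle UMDP on a deterministic map with $N\ge2$ layouts, every product distribution, and every $k\ge2$,*
$$K\le\sqrt{2N}\,(8f^2\log N)^{2^f}\qquad\text{and}\qquad u_k\le\frac{2\,(16f^2\log k)^{2^{f+1}}}{k}.$$

*Proof.* Run Algorithm 1 on $\Omega$, which has weight $1$, and apply Proposition 1. For $K$, take $\nu$ uniform and $\varepsilon=1/(2\log N)$. For $u_k$, take $\varepsilon=1/(4\log k)$. ∎

The boxes do not depend on $k$, so the prefixes of one ordered list of policies attain the second bound for all $k$. For fixed $f$ and uniform $\nu$, the algorithm runs in time polynomial in the size of the map. Each refinement needs only graph searches, flow computations and a dyadic partition, and it creates polynomially many boxes.

If the obstacles may be anywhere among $n$ states, Theorem 2 gives $\tilde O(n^{f/2})$ policies. This improves on $O(n^{f-1})$ for every $f\ge3$. Placing $\lfloor f/2\rfloor$ copies of Example 1 in series shows that $\Omega(n^{\lfloor f/2\rfloor})$ can be necessary.

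### 5.5 Reversible and Stochastic Maps

On a reversible map, one random route handles any given point of a staircase with constant probability.

**Theorem 3 (Reversible maps).** *Let $c_f=(192f^2)^{-2^f}$. For every obstacle UMDP on a reversible map and every distribution $\nu$, not necessarily a product,*
$$K\le1+\frac{\ln N}{c_f}\qquad\text{and}\qquad u_k\le e^{-c_fk}.$$

*Proof sketch.* For type $(i,j)$, we keep only the undominated links. This gives a subgraph in which $x_i$ and $x_j$ have degree at most three. A route drawn by cycle-space sampling in this subgraph avoids both with probability at least $1/64$. See Appendix C. ∎

By Theorem 1, no saving is possible on general stochastic maps. That requires an unbounded number of stochastic actions or outcomes. Call a state–action pair *stochastic* if it has more than one possible successor.

**Theorem 4 (Few stochastic actions).** *Suppose a map has $r$ stochastic pairs. Let $Z$ consist of $s$ and their possible successors, and let $z=|Z|$. Then, for $N,k\ge2$ and every product distribution,*
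$$K\le(r+2)^z\sqrt{2N}\,(8f^2\log N)^{z2^f}\qquad\text{and}\qquad u_k\le\frac{2(r+2)^{2z}(16f^2\log k)^{z2^{f+1}}}{k}.$$

*Proof sketch.* The success probability of a policy depends only on where it leads from each state of $Z$ before the next random event. We enumerate these choices and run Algorithm 1 once for each state of $Z$. The weight bounds multiply, so the factor $\sqrt N$ is paid only once. See Appendix D. ∎

## 6 Conclusion and Outlook

With a fixed number of unknown obstacles, the number of policies to prepare is logarithmic in the number of layouts on reversible maps, about its square root when moves can be one-way, and linear when moves can be arbitrarily random. More obstacles change the constants and logarithmic factors but not these exponents.

Several questions remain. Our bounds are doubly exponential in $f$, so they describe growth rates and are not yet practical estimates. The exponent of $N$ is tight for every $f\ge2$. However, when $f\ge3$ is odd and all obstacles range over the same $n$ states, we leave a gap between $n^{(f-1)/2}$ and $n^{f/2}$. It would also be useful to know which maps with randomness in every move, such as slippery mazes, obey the square-root law.

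## A Proof of Theorem 1

In the first two instances, each of $O_3,\dots,O_f$ is a single isolated state. We may assume there that every prepared policy follows a route, since other policies serve no solvable layout.

**Reversible map.** Take junctions $v_0=s,v_1,\dots,v_m=g$. For $t\in[m]$, add states $a_t$ and $b_t$, each adjacent to $v_{t-1}$ and $v_t$. Let $O_1=\{a_1,\dots,a_m\}$ and $O_2=\{b_1,\dots,b_m\}$.

A route uses exactly one of $a_t$ and $b_t$, so $k$ routes assign each index $t$ a word in $\{a,b\}^k$. For $t\ne t'$, the layout $(a_t,b_{t'})$ is solvable. It is unserved if $t$ and $t'$ have the same word, because every prepared route that avoids $a_t$ then uses $b_{t'}$. Hence $2^K\ge m$.

If $m=2^{k+1}$, at least $m^2/2^k=2m$ ordered pairs $(t,t')$ have equal words. Only $m$ of them have $t=t'$, so $u_k\ge1/m$.

**Deterministic map.** Take directed paths $s=a_0\to\dots\to a_m$ and $b_0\to\dots\to b_m=g$, and bridges $a_{t-1}\to b_t$ for $t\in[m]$. Let $O_1=\{a_1,\dots,a_m\}$ and $O_2=\{b_0,\dots,b_{m-1}\}$.

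There is one route per bridge. Route $t$ avoids the layout $(a_h,b_{h'-1})$ exactly when $h'\le t\le h$. The layouts with $h=h'$ require all routes, so $K=m$.

Given $k$ routes, the unused indices form at most $k+1$ runs of total length at least $m-k$. Each pair $h'\le h$ within a run gives a solvable, unserved layout. By the Cauchy–Schwarz inequality, there are at least $(m-k)^2/(2(k+1))$ such pairs. For $m=2k$, dividing by $m^2$ gives $u_k\ge1/(8(k+1))$.

**Stochastic map.** Take states $e_1=s,e_2,\dots,e_{f+1}=g$ and disjoint regions $O_i$ of $m$ further states each. Put $\eta=\delta/m$. At $e_i$, for $i\in[f]$, there is one action for each $o\in O_i$. It leads to $e_{i+1}$ with probability $\eta$, and otherwise to a uniformly random state of $O_i\setminus\{o\}$. All actions at states of $O_i$ return to $e_i$.

A policy that chooses $x_i$ at every $e_i$ reaches $g$ in $M_x$ with probability $1$. A policy that chooses differently at some $e_i$ gets from $e_i$ to $e_{i+1}$ with probability
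$$\frac{\eta}{\eta+(1-\eta)/(m-1)}\le\eta(m-1)<\delta.$$
So each policy serves one layout and has regret at least $1-\delta$ on all others. ∎

## B Proof of Lemma 2

We keep the routes $Q_i$ and the box $C$ from Section 5.2. We start with the classical fact about a single failure.

**Lemma 3 (Two routes).** *If a digraph $H$ contains a route, it contains routes $R$ and $R'$ such that every state avoided by some route of $H$ is avoided by $R$ or by $R'$.*

*Proof.* Give capacity $2$ to the states that lie on every route, capacity $1$ to all other states, and unbounded capacity to the arcs. A set of states that meets every route either contains a state of capacity $2$ or has at least two elements. By the max-flow min-cut theorem, there is an integral flow of value $2$. It contains two routes that share only states of capacity $2$. ∎

**Lemma 4 (Layouts decided by one obstacle).** *There are at most $3|I|$ sub-boxes of $B$, all $I$-clear, that cover $B\setminus C$ and every layout of a type $(i,i)$.*

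*Proof.* For $i\in I$, replace $B_i$ by $B_i\setminus Q_i$ in $B$. The route $Q_i$ shows that the resulting box is $I$-clear. These $|I|$ boxes cover $B\setminus C$.

Next, let $H_i$ be $G$ without the states of $\bigcup_{l\in I\setminus\{i\}}C_l$. It contains $Q_i$ by (1), so Lemma 3 gives routes $R$ and $R'$ in $H_i$. In $C$, replace $C_i$ by $C_i\setminus R$ or by $C_i\setminus R'$. This gives two $I$-clear boxes.

If $x$ has type $(i,i)$, then by (1) and (2) the detour of its link lies in $H_i$ and avoids $x_i$. Hence $R$ or $R'$ avoids $x_i$, and $x$ lies in one of the two boxes. ∎

**Lemma 5 (Staircases).** *Let $X$ and $Y$ be disjoint, nonempty finite sets with positive masses $\alpha$ and $\beta$. Let $\prec$ be a linear order on $X\cup Y$. Then $\{(a,b)\in X\times Y:b\prec a\}$ has a partition into rectangles $X'\times Y'$ such that, for every $\varepsilon\in(0,\frac12]$,*
$$\sum\big(\alpha(X')\beta(Y')\big)^{1/2+\varepsilon}\le\frac4\varepsilon\,\big(\alpha(X)\beta(Y)\big)^{1/2+\varepsilon}.$$

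*Proof.* Normalize so that $\alpha(X)=\beta(Y)=1$. Lay the elements along $[0,1]$ in the order $\prec$, giving each a segment whose length is half its mass. The *position* of an element is the midpoint of its segment.

For a half-open dyadic interval $J\subseteq[0,1)$, let $Y_J$ be the elements of $Y$ positioned in its left half. Let $X_J$ be the elements of $X$ positioned in its right half. Every pair in $X_J\times Y_J$ satisfies $b\prec a$. Conversely, a pair with $b\prec a$ lies in exactly one such rectangle, namely that of the smallest $J$ containing both positions. We use the nonempty rectangles.

Let $X_J\times Y_J$ be nonempty. The left half of the segment of each $a\in X_J$ lies between two positions in $J$, and so lies in $J$. The same holds for the right half of the segment of each $b\in Y_J$. These half-segments do not overlap, and the length of each is a quarter of its element's mass. Therefore
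$$\alpha(X_J)+\beta(Y_J)\le4|J|,\qquad\text{and so}\qquad\alpha(X_J)\beta(Y_J)\le4|J|^2.$$
There are $2^\ell$ dyadic intervals of length $2^{-\ell}$, so the sum is at most
$$\sum_{\ell\ge0}2^\ell\,(4\cdot4^{-\ell})^{1/2+\varepsilon}=\frac{4^{1/2+\varepsilon}}{1-4^{-\varepsilon}}\le\frac4\varepsilon.$$
The last step uses $1-4^{-\varepsilon}\ge\varepsilon$ on $[0,\frac12]$, which holds by concavity. ∎

*Proof of Lemma 2.* Take the boxes of Lemma 4, each of weight at most $w_\varepsilon(B)$. If $C$ is empty, these suffice. Otherwise, by Lemma 1, it remains to cover the layouts of each type $(i,j)$ with $i\ne j$.

For $a\in C_i$, let $Y(a)$ be the set of $b\in C_j$ such that some $(i,j)$-link starts strictly before $a$ and ends strictly after $b$. This is an initial segment of $C_j$ in the order of $Q_j$. The sets $C_i$ and $C_j$ are disjoint by (1). Insert each $a\in C_i$ into the order of $C_j$ between $Y(a)$ and its complement, breaking ties arbitrarily. Then $x\in C$ has type $(i,j)$ exactly when $x_j\prec x_i$.

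Apply Lemma 5 to $C_i$ and $C_j$ with masses $\nu_i$ and $\nu_j$. For each rectangle $X'\times Y'$, form a box from $C$ by replacing $C_i$ with $X'$ and $C_j$ with $Y'$. These boxes cover the layouts of type $(i,j)$. Since $\nu$ is a product, their total weight is at most $(4/\varepsilon)\,w_\varepsilon(C)$.

Each of these boxes is $I$-clear. To see this, let $a$ be the first state of $X'$ on $Q_i$, and let $b$ be the last state of $Y'$ on $Q_j$. Since $b\prec a$, some link runs from a state $u$ strictly before $a$ to a state $w$ strictly after $b$. Then $Q_i[s,u]$ avoids $X'$, and $Q_j[w,g]$ avoids $Y'$. By (1) and (2), the whole detour avoids $X'$, $Y'$, and every $C_l$ with $l\in I\setminus\{i,j\}$.

The total weight is at most
$$\Big(3|I|+\frac4\varepsilon|I|(|I|-1)\Big)w_\varepsilon(B)\le\frac{4f^2}{\varepsilon}\,w_\varepsilon(B).\qquad∎$$

## C Proof of Theorem 3

We regard $G$ as undirected. This does not change the set of routes, because $g$ is absorbing and occurs only at the end of a route.

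**Lemma 6 (Random routes).** *An undirected graph $H$ that contains a route has a random route $R$ with the following property. If a set $F$ of states is avoided by some route of $H$ and is incident with $d$ edges of $H$, then $R$ avoids $F$ with probability at least $2^{-d}$.*

*Proof.* Call an edge set a *join* if its states of odd degree are exactly $s$ and $g$. Every route is a join. Every join contains a route, since the component of $s$ must contain a second state of odd degree. Draw a join uniformly at random, and let $R$ be a route in it.

The joins form an affine space over $\mathbb F_2$. Using no edge incident with $F$ imposes $d$ linear equations, and these are consistent by assumption. They therefore hold with probability at least $2^{-d}$. ∎

**Lemma 7 (Random refinement).** *If $B$ is ready for $I$, there is a random $I$-clear sub-box that contains each solvable layout of $B$ with probability at least $1/(192f^2)$.*

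*Proof.* Fix $i\ne j$ in $I$. Call $(u,w)$ *linked* if an $(i,j)$-link runs from $u$ to $w$. Call a linked pair *maximal* if no other linked pair $(u',w')$ has $u'$ no later than $u$ on $Q_i$ and $w'$ no earlier than $w$ on $Q_j$. Distinct maximal pairs differ in both coordinates.

Let $H$ be the union of $Q_i$, $Q_j$, and one link for each maximal pair. By (1), $H$ avoids every $C_l$ with $l\in I\setminus\{i,j\}$. A state of $C_i$ is not on $Q_j$, is not interior to a link, and starts at most one chosen link. Its degree in $H$ is therefore at most three. The same holds for $C_j$.

Draw $R$ in $H$ by Lemma 6. In $C$, replace $C_i$ by $C_i\setminus R$ and $C_j$ by $C_j\setminus R$. The result is a random $I$-clear box.

If $x$ has type $(i,j)$, then some maximal pair witnesses this. The detour of its link lies in $H$ and avoids $x_i$ and $x_j$. These two states are incident with at most six edges of $H$, so the random box contains $x$ with probability at least $1/64$.

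Finally, choose uniformly among these $|I|(|I|-1)$ random boxes and the at most $3|I|$ boxes of Lemma 4. There are at most $3f^2$ choices. By Lemmas 1 and 4, for each solvable layout of $B$, some choice contains it with probability at least $1/64$. ∎

*Proof of Theorem 3.* We may assume that a route exists. Start from $\Omega$ and process the sets $I$ as in Algorithm 1, but keep only the single box drawn by Lemma 7 in each round. If the box becomes empty, output any route. Otherwise output the route of the final $[f]$-clear box. This route serves each solvable layout with probability at least $c_f$.

Draw $k$ such routes independently. The expected $\nu$-probability of the unserved layouts is at most $(1-c_f)^k\le e^{-c_fk}$, so some outcome achieves this bound. If $\nu$ is uniform and $k>(\ln N)/c_f$, the bound is below $1/N$, and no layout is unserved. ∎

## D Proof of Theorem 4

We use the standard fact that in a finite MDP, some deterministic memoryless policy maximizes the probability of reaching a given state among all history-dependent strategies (Baier and Katoen 2008, Section 10.6). Also, Proposition 2 holds for any digraph and any two distinct terminals outside $\bigcup_iB_i$. Its proof does not use that the goal is absorbing.

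**Signatures.** Let $G_0$ be the digraph of the deterministic transitions. For each layout $x$, fix a policy $\pi_x$ that serves it. For $u\in Z$, follow $\pi_x$ from $u$ in $M_x$ along deterministic transitions, and record which of the following happens:

- it reaches $g$;
- it reaches a state $v$ without an obstacle and plays a stochastic pair $(v,a)$, which we also record;
- it *fails*, by being at an obstacle or cycling forever.

These $z$ records form the *signature* of $x$. There are at most $(r+2)^z$ signatures.

Observe $\pi_x$ at the start and directly after each stochastic action. This gives a Markov chain on $Z$, with success and failure as additional absorbing outcomes. The chain depends only on the signature, and its success probability is $p^\star(x)$.

**Boxes.** Fix a signature $\sigma$. For each $u\in Z$ that does not fail, let $\tau(u)$ be the recorded state $g$ or $v$. Start from the box obtained by removing all these states $u$ and $\tau(u)$ from every region. It contains every layout with signature $\sigma$. In each of those layouts, $G_0$ has an obstacle-free path from $u$ to $\tau(u)$.

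For each such $u$ with $u\ne\tau(u)$ in turn, apply Proposition 2 to all current boxes, with digraph $G_0$ and terminals $u$ and $\tau(u)$. The final boxes cover the layouts with signature $\sigma$ and have total weight at most $(4f^2/\varepsilon)^{z2^f}$. For each final box $B$, every non-failing $u$ has a path to $\tau(u)$ in $G_0$ that avoids $D=\bigcup_iB_i$.

**Policies.** Let $M_D$ be the map with all states of $D$ made absorbing, and let $\pi_B$ be a policy that maximizes the probability of reaching $g$ in $M_D$. Let $x\in B$ have signature $\sigma$.

In $M_D$, a history-dependent strategy can follow the paths above and play the actions recorded in $\sigma$, acting arbitrarily after a recorded failure. It reproduces the Markov chain of $\sigma$, so it reaches $g$ with probability at least $p^\star(x)$. Hence so does $\pi_B$. All obstacles of $x$ lie in $D$, so every successful trajectory of $\pi_B$ in $M_D$ also succeeds in $M_x$. Thus $\pi_B$ serves $x$.

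The boxes of all signatures together satisfy the hypothesis of Proposition 1 with $W=(r+2)^z(4f^2/\varepsilon)^{z2^f}$. Choosing $\nu$ and $\varepsilon$ as in the proof of Theorem 2 gives both bounds. ∎
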